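# How much randomness does online optimisation with forward gradients need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $\ell$ directional derivatives per round, the forward gradient method tracks a time-varying Polyak–Łojasiewicz cost on $\mathbb R^m$ to within a gap $O(\kappa\eta N)$. Here $\kappa$ is the condition number, $\eta$ is the drift and $N=\lceil m/\ell\rceil$. The method draws $\ell m$ Gaussian variables per round. We show that one fair bit per round gives the same guarantee, even when the costs react to the solver's past. With one bit every $\tau$ rounds, the optimal gap is $\Theta(\kappa\eta N\log^2\nu)$, where $\nu=\min\{\tau,N\}$. The lower bound applies to every method, provided that $\kappa$ and $\nu$ exceed an absolute constant and $\ell\nu^{1/3}\ge\log(m\kappa)$. If the costs are instead fixed in advance, $O(\kappa(\log\log N)^2)$ bits, drawn once, suffice for all time.

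## 1. Introduction

One pass of forward-mode automatic differentiation returns the value of a function and its derivative in one direction. For a standard Gaussian direction $u$, the *forward gradient*
$$\langle\nabla\mathcal L(x),u\rangle u$$
is an unbiased estimate of the gradient (Baydin et al., 2022).

Mafakheri, Shames and Manton (2022) apply this estimate to costs $\mathcal L_0,\mathcal L_1,\dots$ that change after every $\ell$ forward passes. Motivated by over-parameterised systems, they take the costs to be $\beta$-smooth and to satisfy the Polyak–Łojasiewicz (PL) condition with constant $\mu$. Each step contracts the expected optimality gap by the factor $1-1/(\kappa(m+4))$, where $\kappa=\beta/\mu$. Each change of cost adds at most $\eta$ to the gap. The asymptotic gap is therefore at most $\eta(1+\kappa(m+4)/\ell)=O(\kappa\eta N)$.

This argument remains valid if each cost depends on everything the solver did in earlier rounds, as can happen in a feedback loop. It relies, however, on a large supply of fresh randomness. For a fixed cost no randomness is needed, because the solver can assemble the exact gradient in $N$ rounds. We ask how much randomness the drift makes necessary. The contributions are as follows.

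- One bit per round suffices, for every $m$ and $\ell$. With one bit every $\tau$ rounds, a shift-register method converges linearly to a gap $O(\kappa\eta N\log^2(2\nu))$ (Theorem 4).
- This trade-off is optimal among all methods, under the conditions given in the abstract (Theorem 6). In particular, when $\ell\ge\log(m\kappa)$ and $\kappa$ exceeds an absolute constant, the Gaussian guarantee can be matched as $N\to\infty$ if and only if $\tau$ stays bounded.
- For costs fixed in advance, the total number of bits needed lies between $2\log_2\log N-O(1)$ and $O(\kappa(\log\log N)^2)$ (Theorem 10). These two bounds do not match.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the results and Section 5 concludes. The remaining proofs are in the appendices.

## 2. Related works

*Static cost functions:* Gaussian directions were analysed by Nesterov and Spokoiny (2017), and uniformly random coordinates under the PL condition by Karimi et al. (2016). A uniformly random block of $\ell$ coordinates costs about $\log_2N$ bits. Sun et al. (2020) select blocks with a Markov chain and obtain rates that depend on its mixing time. We also use a Markov chain, but its mixing time does not multiply our rate. Peng et al. (2026) separate deterministic from randomised methods for fixed costs with a small Hessian trace, using an oracle that includes forward mode.

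*Time-varying cost functions:* Lin et al. (2022) prove regret upper bounds for random, cyclic and greedy coordinate descent on convex costs. Robert and Bianchin (2026) analyse direct search with Gaussian directions under drift in the supremum norm. We know of no earlier bound that relates tracking performance to the rate of random bits.

*Borrowed tools:* An environment that sees past random bits is the white-box adversary of Ajtai et al. (2022). Lemma 3 uses the dyadic decomposition behind the Rademacher–Menshov inequality, and a related $\log^2$ factor occurs for cyclic coordinate descent on fixed quadratics (Sun and Hong, 2015). Hiding a direction from an oracle goes back to Nemirovski and Yudin (1983). We interpolate prescribed values and gradients with the convex-envelope formula of Azagra et al. (2018), adapted here to data indexed by a tree.

## 3. Notation and Preliminaries

Norms are Euclidean, and $c,C$ denote positive absolute constants whose values may change. Throughout, $1\le\ell\le m$ and
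$$N=\lceil m/\ell\rceil,\qquad \kappa=\beta/\mu\ge1,\qquad \Delta_k(x)=\mathcal L_k(x)-\min\mathcal L_k .$$
A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A non-negative $\beta$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2\beta\phi$.

**Definition 1.** Fix $\tau\in\{1,2,\dots,\infty\}$. Round $k=0,1,\dots$ has three stages.

1. The environment fixes $\mathcal L_k$ and the solver fixes its decision $x_k$.
2. If $\tau$ is finite and divides $k$, an independent fair bit is drawn.
3. The solver makes $\ell$ adaptive queries. The answer to a query $(y,u)\in\mathbb R^m\times\mathbb R^m$ is $(\mathcal L_k(y),\langle\nabla\mathcal L_k(y),u\rangle)$.

A *method* is any rule that computes decisions and queries from the bits and answers received so far. An *environment* is any rule that computes $\mathcal L_k$ from the bits drawn before round $k$.

**Assumption 2.** For every realisation, each $\mathcal L_k$ is $\beta$-smooth and attains its minimum, and for all $x$,
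$$\tfrac12\|\nabla\mathcal L_k(x)\|^2\ge\mu\Delta_k(x),\qquad \Delta_{k+1}(x)\le\Delta_k(x)+\eta .$$

The second inequality is the drift bound used in the proofs of Mafakheri et al. (2022), with $\eta=\eta_0+\eta^*$ in their notation. We study the optimal asymptotic gap
$$\mathcal G(\tau)=\inf_{\text{methods}}\ \sup_{\text{environments}}\ \limsup_{k\to\infty}\mathbb E\,\Delta_k(x_k),$$
where the environments satisfy Assumption 2.

The following lemma bounds the error made by reading different coordinates of the gradient in different rounds.

**Lemma 3.** Fix a point $z$, a round $k$ and an integer $\nu\ge1$. Put
$$g_t=\nabla\mathcal L_{k+t}(z),\qquad \Omega=\Delta_k(z)-\Delta_{k+\nu}(z)+\nu\eta,\qquad \lambda=1+\lceil\log_2\nu\rceil .$$
Let $\Pi_0,\dots,\Pi_{\nu-1}$ project onto disjoint sets of coordinates, and put $\Pi=\sum_t\Pi_t$ and $\hat g=\sum_t\Pi_tg_t$. Then
$$\|g_\nu-g_0\|^2\le4\beta\Omega,\qquad \|\hat g-\Pi g_t\|^2\le4\beta\lambda^2\Omega\quad\text{for }t\in\{0,\nu\}.$$

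*Proof.* For $s<t$, the function $\Delta_{k+s}-\Delta_{k+t}+(t-s)\eta$ is non-negative and $2\beta$-smooth. Hence $\|g_t-g_s\|^2$ is at most $4\beta$ times its value at $z$. These values are additive over adjacent intervals. So the squared increments of $g$ over non-overlapping subintervals of $[0,\nu]$ sum to at most $4\beta\Omega$. This gives the first claim.

Let $t_i=2^i\lfloor t/2^i\rfloor$. Then $\hat g-\Pi g_0=\sum_{i=0}^{\lambda-2}e_i$, where $e_i=\sum_t\Pi_t(g_{t_i}-g_{t_{i+1}})$. On each dyadic interval $I$ of length $2^i$, the vector $g_{t_i}-g_{t_{i+1}}$ has a constant value $h_I$. This value is either zero or the increment of $g$ over the preceding interval. With $\Pi_I=\sum_{t\in I}\Pi_t$,
$$\|e_i\|^2=\sum_I\|\Pi_Ih_I\|^2\le\sum_I\|h_I\|^2\le4\beta\Omega. \tag{1}$$
The triangle inequality gives the remaining claims. ∎

We also use two facts about a uniformly random unit vector $w\in\mathbb R^m$. For a fixed vector $z$ and a fixed orthogonal projector $P$ of rank at most $r$,
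$$\Pr(|\langle w,z\rangle|>\epsilon\|z\|)\le2e^{-m\epsilon^2/2},\qquad \Pr\big(\|Pw\|>C\sqrt{r/m}\big)\le2e^{-r}. \tag{2}$$
The first is the spherical cap bound (Ball, 1997). The second is concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) for the 1-Lipschitz function $\|Pw\|$, whose mean is at most $\sqrt{r/m}$.

## 4. Optimisation using few random bits

### 4.1 A shift-register method

Let $\nu=\min\{\tau,N\}$, $\lambda=1+\lceil\log_2\nu\rceil$ and $\alpha=1/(4\beta\lambda^2)$. Let $n\ge0$ be the least integer with $2^n\ell\nu\ge m$, so that $2^n\nu\le2N$. Partition the coordinates into $2^n$ blocks of size at most $\ell\nu$, labelled by the binary words of length $n$.

Phase $j$ consists of rounds $j\nu,\dots,(j+1)\nu-1$. If $n=0$, there is one block and the bits are ignored. If $n\ge1$, then $\nu=\tau$ and a bit $\xi_j$ arrives in the first round of phase $j$. We set $\xi_j=0$ for $j<0$. Starting from $z_0=x_0$, the solver does the following in phase $j$.

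1. It keeps its decision at $z_j$ and selects the block labelled $(\xi_{j-n+1},\dots,\xi_j)$.
2. It reads the partial derivatives in that block at $z_j$, at most $\ell$ per round. They form a vector $\hat g_j$ that is zero outside the block.
3. It sets $z_{j+1}=z_j-\alpha\hat g_j$.

The environment always knows that the next block is one of two candidates. However, a change made to the gradient $s$ phases in advance must be spread over $2^s$ candidates, and this is enough.

**Theorem 4.** Let Assumption 2 hold and put $q=1/(145\kappa2^n\lambda^2)$. For every environment and all $k\ge n\nu$,
$$\mathbb E\,\Delta_k(x_k)\le(1-q)^{\lfloor k/\nu\rfloor-n}\Delta_0(x_0)+300\,\kappa\eta N\lambda^2 .$$

*Proof.* Let $\Pi^j$ project onto the block of phase $j$, and put
$$D_j=\Delta_{j\nu}(z_j),\qquad G_j=\nabla\mathcal L_{j\nu}(z_j),\qquad R_j=D_j-D_{j+1}+\nu\eta .$$

*One phase.* Apply Lemma 3 with $z=z_j$ and $k=j\nu$. The descent lemma for $\mathcal L_{(j+1)\nu}$ gives
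$$\begin{aligned}
R_j&\ge\Omega+\alpha\langle\Pi^jg_\nu,\hat g_j\rangle-\tfrac12\beta\alpha^2\|\hat g_j\|^2\\
&=\Omega+\tfrac\alpha2\|\Pi^jg_\nu\|^2+\tfrac\alpha2(1-\alpha\beta)\|\hat g_j\|^2-\tfrac\alpha2\|\hat g_j-\Pi^jg_\nu\|^2\\
&\ge\tfrac12\Omega+\tfrac\alpha2\|\Pi^jg_\nu\|^2+\tfrac38\alpha\|\hat g_j\|^2 .
\end{aligned}\tag{3}$$
Thus $R_j\ge0$, $\Omega\le2R_j$ and $\|\hat g_j\|^2\le\frac{32}3\beta\lambda^2R_j$. Using Lemma 3 again,
$$\begin{aligned}
\|\Pi^jG_j\|&\le\|\hat g_j\|+\lambda\sqrt{4\beta\Omega}\le7\lambda\sqrt{\beta R_j},\\
\|G_{j+1}-G_j\|&\le\alpha\beta\|\hat g_j\|+\sqrt{4\beta\Omega}\le4\sqrt{\beta R_j}.
\end{aligned}\tag{4}$$

*Looking $n$ phases ahead.* Write
$$G_j=G_{j+n}-\sum_{s=1}^nH_s,\qquad H_s=G_{j+n-s+1}-G_{j+n-s}.$$
The block of phase $j+n$ is uniform and independent of $G_j$, so $\mathbb E\|\Pi^{j+n}G_j\|^2=2^{-n}\mathbb E\|G_j\|^2$.

The vector $H_s$ is determined by $\xi_0,\dots,\xi_{j+n-s}$. Given these bits, the block of phase $j+n$ is uniform over $2^s$ distinct blocks. Hence $\mathbb E\|\Pi^{j+n}H_s\|^2\le2^{-s}\mathbb E\|H_s\|^2$.

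Denote expectations by bars. The PL condition, Minkowski's inequality and (4) give
$$\sqrt{2^{1-n}\mu\bar D_j}\le\sum_{s=0}^nc_s\sqrt{\beta\bar R_{j+n-s}},$$
where $c_0=7\lambda$ and $c_s=4\cdot2^{-s/2}$ for $s\ge1$. These weights sum to at most $17\lambda$. With $\pi_s=c_s/\sum_ic_i$, Jensen's inequality yields
$$q\bar D_j\le\sum_{s=0}^n\pi_s\bar R_{j+n-s}. \tag{5}$$

*The recursion.* Put $V_j=\sum_s\pi_s\bar D_{j+n-s}$. The right side of (5) equals $V_j-V_{j+1}+\nu\eta$. Since every $R_i$ is non-negative,
$$\bar D_{j+n}-n\nu\eta\le V_j\le\bar D_j+n\nu\eta .$$
Therefore $V_{j+1}\le(1-q)V_j+(1+qn)\nu\eta$, and so $V_j\le(1-q)^jD_0+(1/q+n)\nu\eta$. For a round $k$ in phase $j+n$,
$$\mathbb E\,\Delta_k(x_k)\le\bar D_{j+n}+\nu\eta\le(1-q)^jD_0+(1/q+2n+1)\nu\eta .$$
The bounds $2n+1\le2^{n+1}$ and $2^n\nu\le2N$ complete the proof. ∎

**Remark 5.** For $\tau=1$ the method is block coordinate descent with step size $1/(4\beta)$. Up to absolute constants, its linear rate and asymptotic gap equal the guarantees for Gaussian forward gradients.

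### 4.2 A matching lower bound

**Theorem 6.** There is an absolute constant $C_0$ with the following property. Let $\nu=\min\{\tau,N\}$, and suppose that $\kappa,\nu\ge C_0$ and $\ell\nu^{1/3}\ge\log(m\kappa)$. Then
$$c\,\kappa\eta N\log^2\nu\le\mathcal G(\tau)\le C\,\kappa\eta N\log^2\nu .$$
The lower bound holds even if $\min\mathcal L_k=0$ and $|\mathcal L_{k+1}-\mathcal L_k|\le\eta$ for all $k$.

The environment will move the minimisers in a direction $w$ while giving answers that do not depend on $w$. We need two definitions.

- A function $s$ is *admissible* if $s(x)=\langle w,x\rangle-\Phi(x)$, where $\|w\|=1$, the function $\Phi$ is 2-smooth and $|\Phi|\le10^{-5}$.
- A function $s$ *masks* a pair $(y,u)$ if either $s(y)=\langle\nabla s(y),u\rangle=0$, or $\|y\|>4$ and $s(y)\le\|y\|/8$.

The first lemma, proved in Appendix A, masks the queries along most branches of a slowly branching tree.

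**Lemma 7.** Let $C_0\le\nu\le N$ and $\delta=1/(N\log^2\nu)$. Consider a finite rooted tree in which every ball of integer radius $d$ has at most $(2d+1)2^{2d/\nu+1}$ nodes. Let each node $v$ carry a set $\mathcal Q_v$ of at most $3\ell$ pairs. For each unit vector $w$ there are admissible functions $s_v=\langle w,\cdot\rangle-\Phi_v$ such that:

(a) $|s_v-s_{v'}|\le C\delta$ whenever $v$ and $v'$ are adjacent.

(b) Fix a path of $T+1$ nodes starting at the root, and let $w$ be uniformly random. With probability at least $1-(T+1)\ell^2e^{-10\ell\nu^{1/3}}$, the function $s_v$ masks every pair in $\mathcal Q_v$ for every $v$ on the path.

The second lemma, proved in Appendix B, turns admissible functions into PL costs.

**Lemma 8.** Let $\rho\ge6$. There are functions $\mathcal H_\theta[s]$, defined for $\theta\in[0,1]$ and for $s$ admissible or identically zero, such that the following hold for admissible $s,s'$.

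(a) $\mathcal H_\theta[s]$ is $C_1\rho$-smooth, is PL with constant $1/625$, and has minimum $0$. Here $C_1\ge1$ is an absolute constant.

(b) $|\mathcal H_\theta[s]-\mathcal H_{\theta'}[s']|\le C\rho\sup|s-s'|+C\rho^2|\theta-\theta'|$.

(c) If $s$ masks $(y,u)$, then $\mathcal H_\theta[s]$ and $\mathcal H_\theta[0]$ give the same answer to the query $(\theta y,u)$.

(d) $\mathcal H_0[s]=\mathcal H_0[0]=\frac12\|\cdot\|^2$, and $\mathcal H_1[0]\ge\rho^2/4$ everywhere.

*Proof of Theorem 6.* The upper bound is Theorem 4. For the lower bound, assume $\eta>0$ and put
$$\rho=\frac{\kappa}{625C_1},\qquad T=\lceil\rho/\delta\rceil .$$
Taking $C_0$ large ensures $\rho\ge6$.

Replacing $\mathcal L(x)$ by $a\mathcal L(x/r)$ multiplies $\beta$ and $\mu$ by $a/r^2$, and multiplies the drift and the gap by $a$. Methods transform accordingly. So it suffices to force a gap $\rho^2/8$ when $\beta=C_1\rho$, $\mu=1/625$ and $\eta=C\rho\delta$. The ratio of gap to drift is then at least $c\kappa N\log^2\nu$.

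Fix a method. The environment works in cycles of $2T$ rounds, each starting from the cost $\frac12\|x\|^2$. Condition on all bits drawn before a cycle, and number its rounds from $0$.

Consider the *reference run*, in which the queries of round $t\le T$ are answered from $\mathcal H_{t/T}[0]$. Form the tree whose nodes at depth $t$ are the possible strings of bits drawn in rounds $0,\dots,t-1$.

At a node $v$ of depth $t\ge1$, collect the reference run's queries in round $t$, for both values of that round's bit if there is one. Add the pair $(x_t,0)$ and divide all first components by $t/T$. This defines a set $\mathcal Q_v$ of at most $3\ell$ pairs. The root carries the empty set.

A ball of radius $d$ lies within the first $2d+1$ levels of the subtree of a single node. Branching levels are at least $\nu$ apart, so the tree satisfies the hypothesis of Lemma 7. Also $T+1\le\kappa m^2$ when $C_0$ is large. The failure probability in Lemma 7(b) is thus at most $\kappa m^4(m\kappa)^{-10}\le1/2$.

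The path followed by the bits is independent of $w$. By averaging, we can fix $w$ so that, with probability at least $1/2$ over the bits, all pairs along the path are masked.

In round $t\le T$, at node $v$, the environment plays $\mathcal H_{t/T}[s_v]$. This depends only on earlier bits. It then freezes $v$ and lowers $\theta$ to $0$ in steps of $1/T$. By Lemma 7(a) and Lemma 8(a,b), Assumption 2 holds for every realisation, with two-sided drift at most $C\rho\delta$.

Suppose all pairs along the path are masked. By Lemma 8(c) and induction over the queries, the actual run coincides with the reference run up to round $T$. Since $(x_T,0)$ is masked,
$$\Delta_T(x_T)=\mathcal H_1[0](x_T)\ge\rho^2/4 .$$
The expected gap in the middle of every cycle is therefore at least $\rho^2/8$. ∎

**Remark 9.** For $\ell=1$, the last hypothesis of Theorem 6 reads $\nu\ge\log^3(m\kappa)$. We do not prove a matching lower bound when $\ell\nu^{1/3}<\log(m\kappa)$. In that range, the bound of Theorem 4 exceeds $\kappa\eta N$ by a factor of at most $O((\log\log(m\kappa))^2)$.

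### 4.3 Costs fixed in advance

The need for a continuing supply of bits comes from the environment's ability to react. Suppose now that the whole sequence $(\mathcal L_k)$ is fixed, and that the solver then draws $h$ bits once.

**Theorem 10.** Let Assumption 2 hold with $\eta>0$, and let $N$ exceed an absolute constant.

(a) Some method with $h=O(\kappa(\log\log N)^2)$ achieves $\limsup_k\mathbb E\,\Delta_k(x_k)\le C\kappa\eta N$ on every sequence.

(b) Suppose that $\kappa\ge C_0$ and $\log(m\kappa)\le m^{1/3}$. If a method achieves $\limsup_k\mathbb E\,\Delta_k(x_k)\le A\kappa\eta N$ on every sequence, where $A\ge1$, then $2^h\ge c\log^2N/A$.

The proof is in Appendix C.

## 5. Conclusion

When the costs can react to the solver, one random bit per round recovers the guarantee of Gaussian forward gradients. Under the conditions of Theorem 6, spacing the bits $\tau$ rounds apart costs a factor of exactly order $\log^2\min\{\tau,N\}$. When the costs cannot react, a short seed lasts for all time. The range left out in Remark 9 and the exact seed length in Theorem 10 remain open.

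## Appendix A. Proof of Lemma 7

We first choose the gradient that $\Phi_v$ should have at the query points, and then interpolate. Write $d(v,v')$ for the distance in the tree. Let $v^{(i)}$ be the $i$-th ancestor of $v$, where $v^{(0)}=v$ and the root is its own parent.

**Averaging over scales.** Let $\Sigma$ be the set of powers of two in $[\nu^{1/2},\nu^{3/4}]$. Its size $J$ lies between $c\log\nu$ and $C\log\nu$. For $\sigma\in\Sigma$, let $P_{v,\sigma}$ project onto the span of all vectors that occur in pairs at nodes within distance $2\sigma$ of $v$. There are at most $20\sigma$ such nodes, so the rank is at most $120\sigma\ell$. Define
$$A_{v,\sigma}=\frac1\sigma\sum_{i=0}^{\sigma-1}P_{v^{(i)},\sigma},\qquad A_v=\frac1J\sum_{\sigma\in\Sigma}A_{v,\sigma},\qquad \gamma_v=A_vw .$$
The matrix $A_v$ does not depend on $w$, and $0\preceq A_v\preceq I$. Every projector in this average fixes all vectors that occur within distance $\sqrt\nu$ of $v$. Hence
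$$\langle w-\gamma_v,z\rangle=0\quad\text{for every such vector }z. \tag{6}$$

**Safe nodes.** Call a node $v$ *good* if the following conditions hold.

1. $\|P_{v,\sigma}w\|\le C\sqrt{\sigma/N}$ for all $\sigma\in\Sigma$.
2. $|\langle w,y\rangle|\le10^{-6}\|y\|$ for all $(y,u)\in\mathcal Q_v$.
3. For all nodes $v'$, all $(y,u)\in\mathcal Q_v$ and all $(y',u')\in\mathcal Q_{v'}$,
$$|\langle w-\gamma_v,y'-y\rangle|\le\sqrt{\delta\,d(v,v')}\,\|y'-y\| .$$

By (6), condition 3 is automatic when $d(v,v')\le\sqrt\nu$. For the other nodes we apply (2) to the fixed vector $(I-A_v)(y'-y)$, whose norm is at most $\|y'-y\|$. Since $m\ge\ell N/2$, a given node fails to be good with probability at most
$$2Je^{-\ell\sqrt\nu}+6\ell e^{-c\ell\nu}+18\ell^2\sum_{d>\sqrt\nu}(2d+1)2^{2d/\nu+1}e^{-\ell d/(4\log^2\nu)} .$$
For $C_0$ large, this is at most $\ell^2e^{-10\ell\nu^{1/3}}$ for all $\ell\ge1$.

Call $v$ *safe* if it and all its ancestors are good. By a union bound, (b) will follow once $s_v$ masks $\mathcal Q_v$ at every safe node.

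At a safe node, $\|A_{v,\sigma}w\|\le C\sqrt{\sigma/N}$, and hence $\|\gamma_v\|\le C\nu^{-1/8}$. If $v'$ is a child of $v$, then
$$A_{v',\sigma}-A_{v,\sigma}=\sigma^{-1}\big(P_{v',\sigma}-P_{v^{(\sigma-1)},\sigma}\big).$$
The path between two safe nodes consists of safe nodes. So, for safe nodes $v,v'$ at distance $d$,
$$\|\gamma_v-\gamma_{v'}\|\le\frac CJ\sum_{\sigma\in\Sigma}\min\Big\{1,\frac d\sigma\Big\}\sqrt{\frac\sigma N}\le\frac CJ\sqrt{\frac dN}\le C\sqrt{\delta d}. \tag{7}$$
The sum is geometric on both sides of $\sigma=d$, so the factor $1/J$ survives. This is the source of $\log^2\nu$ in Theorem 6.

**Interpolation.** Let $i$ range over the pairs $(v_i,y_i)$ in which $v_i$ is safe and $y_i$ is a first component in $\mathcal Q_{v_i}$ with $\|y_i\|\le4$. Define the affine functions
$$p_i(x)=\langle w,y_i\rangle+\langle\gamma_{v_i},x-y_i\rangle .$$
They satisfy
$$p_i(x)-p_j(x)=-\langle w-\gamma_{v_i},y_j-y_i\rangle+\langle\gamma_{v_i}-\gamma_{v_j},x-y_j\rangle .$$
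By condition 3, (7) and Young's inequality, there is an absolute constant $C_2$ with
$$|p_i(x)-p_j(x)|\le\|x-y_i\|^2+\|x-y_j\|^2+C_2\delta\,d(v_i,v_j). \tag{8}$$

Let $\epsilon=10^{-5}$. For $C_0$ large, $|\langle w,y_i\rangle|+\|\gamma_{v_i}\|^2/4\le\epsilon$. It follows that
$$p_i(x)-\|x-y_i\|^2\le\epsilon,\qquad p_i(x)+\|x-y_i\|^2\ge-\epsilon. \tag{9}$$

For every node $v$, safe or not, put
$$U_v(x)=\min\Big\{\epsilon,\ \min_j\big[p_j(x)+\|x-y_j\|^2+C_2\delta\,d(v,v_j)\big]\Big\},$$
$$\Phi_v=\operatorname{conv}\big(U_v+\|\cdot\|^2\big)-\|\cdot\|^2 .$$
Here $\operatorname{conv}$ denotes the greatest convex minorant, and an empty minimum is $+\infty$.

By (9), $|U_v|\le\epsilon$. The map $U_v\mapsto\Phi_v$ is monotone, fixes constants and commutes with adding constants. Hence $|\Phi_v|\le\epsilon$, and $|\Phi_v-\Phi_{v'}|\le C_2\delta$ for adjacent nodes. This proves (a).

The function $F=U_v+\|\cdot\|^2$ is a minimum of quadratics with Hessian at most $4I$, so
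$$F(x+z)+F(x-z)-2F(x)\le4\|z\|^2 .$$
Translating all points of a convex combination by $\pm z$ shows that $\operatorname{conv}F$ satisfies the same inequality. Its second differences are also non-negative. So the second differences of the continuous function $\Phi_v$ are at most $2\|z\|^2$ in absolute value. By mollification, $\Phi_v$ is 2-smooth, and $s_v$ is admissible.

Finally, suppose $v_i=v$. By (8), (9) and the definition of $U_v$,
$$p_i(x)-\|x-y_i\|^2\le U_v(x)\le p_i(x)+\|x-y_i\|^2 .$$
The left side becomes affine when $\|x\|^2$ is added, and $\Phi_v\le U_v$. So both bounds also hold for $\Phi_v$. This gives $\Phi_v(y_i)=\langle w,y_i\rangle$ and $\nabla\Phi_v(y_i)=\gamma_v$. By (6), at a safe node $s_v$ masks every pair in $\mathcal Q_v$ with $\|y\|\le4$. The pairs with $\|y\|>4$ are masked because $s_v(y)\le10^{-6}\|y\|+\epsilon$. ∎

## Appendix B. Proof of Lemma 8

Fix a smooth convex function $Q$ with $Q=0$ on $(-\infty,0]$ and $Q'=1$ on $[1/8,\infty)$. Then $t-1/8\le Q(t)\le\max\{t,0\}$. Write $b=\sqrt{1+\|x\|^2}$ and define
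$$\varphi(b)=\rho+b-\tfrac12Q(b-7\rho)+\tfrac12Q(b-9\rho),\qquad \psi(b)=\tfrac b2+Q(b-3\rho),$$
$$a(x)=s(x)+1-\psi(b),\qquad f(x)=\varphi(b)-4Q(a(x)).$$
Set
$$\mathcal H_1[s]=\tfrac12\max\{f,0\}^2,\qquad \mathcal H_\theta[s](x)=\theta^2\mathcal H_1[s](x/\theta)\quad(\theta>0),\qquad \mathcal H_0[s]=\tfrac12\|\cdot\|^2 .$$

For $b\le7\rho$ we have $\varphi(b)=\rho+b$. For $b\ge7\rho$ we have $a\le3\rho-b/2+2<0$, so $f=\varphi(b)$. For $b\ge10\rho$ we have $f=b$, so $\mathcal H_1[s]=\frac12(1+\|x\|^2)$.

**(a)** Rescaling by $\theta$ preserves all three properties, and the case $\theta=0$ is clear. So take $\theta=1$. Since $\Phi+10^{-5}$ is non-negative, 2-smooth and at most $2\cdot10^{-5}$, we have $\|\nabla\Phi\|\le0.01$.

We claim that $\|\nabla f\|\ge1/25$ wherever $f>0$. For $b\ge7\rho$ this follows from $\varphi'\ge1/2$. For $b<7\rho$, put $\vartheta=4Q'(a)\in[0,4]$. Then
$$\nabla f=\Gamma+\vartheta\nabla\Phi,\qquad \Gamma=\big(1+\vartheta\psi'(b)\big)\frac xb-\vartheta w .$$
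It suffices to show that $\|\Gamma\|\ge0.08$ or $f<0$. There are four cases.

1. Suppose $b\ge3\rho+1$. Then $\psi'=3/2$ and $\|x\|/b\ge2/3$, so $\|\Gamma\|\ge2/3$.
2. Suppose $\|x\|\ge1/5$ and $\langle w,x\rangle\le0.9\|x\|$. The distance from $x/\|x\|$ to the ray through $w$ is at least $\sqrt{0.19}$. Hence $\|\Gamma\|\ge\sqrt{0.19/26}>0.08$.
3. Suppose $b\le3\rho$ and case 2 does not apply. If $\|x\|<1/5$, then $a>0.28$. Otherwise $a\ge0.4\|x\|+0.49$. In both situations $\vartheta=4$ and $\psi'=1/2$, so $\|\Gamma\|\ge4-3=1$.
4. Suppose $3\rho<b<3\rho+1$ and $\langle w,x\rangle>0.9\|x\|$. Then $a\ge0.4b-1$, so $f\le\rho-0.6b+4.5<0$.

This proves the claim. Case 4 also shows that the minimum of $\mathcal H_1[s]$ is $0$. Since $\nabla\mathcal H_1[s]=\max\{f,0\}\nabla f$, the claim gives the PL constant $1/625$.

The gradient of $f$ is bounded and Lipschitz with absolute constants, and $f\le10\rho$ on $\{b\le10\rho\}$. Outside this set the Hessian of $\mathcal H_1[s]$ is $I$. So $\mathcal H_1[s]$ is $C_1\rho$-smooth.

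**(b)** Replacing $s$ by $s'$ changes $f$ by at most $4\sup|s-s'|$. It does so only on $\{b\le7\rho\}$, where $f\le8\rho$. This gives the first term.

For the second term, put $z=x/\theta$. Then
$$\partial_\theta\mathcal H_\theta[s](x)=\theta\big(2\mathcal H_1[s](z)-\langle z,\nabla\mathcal H_1[s](z)\rangle\big).$$
This is $O(\rho^2)$ when $b(z)\le10\rho$, and equals $\theta$ otherwise. Moreover $\mathcal H_\theta[s]\to\mathcal H_0[s]$ as $\theta\to0$, because $\mathcal H_1[s]-\frac12\|\cdot\|^2$ is bounded.

**(c)** If $s(y)=\langle\nabla s(y),u\rangle=0$, the claim follows from the chain rule. If $\|y\|>4$ and $s(y)\le\|y\|/8$, then $a(y)\le1-3\|y\|/8<0$, both for $s$ and for the zero function. The two costs then agree near the query point.

**(d)** The first statement is the definition. For $s=0$ we have $a\le1/2$ and $\varphi(b)\ge\rho+1$, so $f\ge\rho-1$. Hence $\mathcal H_1[0]\ge(\rho-1)^2/2\ge\rho^2/4$. ∎

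## Appendix C. Proof of Theorem 10

**(a)** In this proof, let $\nu=2^n$ be the least power of two with $\nu\ge N$. Split all coordinates into $\nu$ sets of size at most $\ell$, with projectors $\Pi_0,\dots,\Pi_{\nu-1}$. Let $K\le\nu$ be the least power of two with $K\ge n^2$.

A *sweep with shift $\varsigma$* stays at a point $z$ for $\nu$ rounds and reads the coordinates of $\Pi_{(t+\varsigma)\bmod\nu}$ in its $t$-th round. It then moves to $z-\alpha\hat g$, where $\alpha=1/(4\beta\lambda^2)$. For $\varsigma=0$ we take $\lambda=n+1$, as in Lemma 3.

Suppose instead that $\varsigma$ is uniform on $\{0,\nu/K,\dots,(K-1)\nu/K\}$ and independent of $z$. Because the costs are fixed, the vectors $h_I$ in (1) do not depend on $\varsigma$. A given coordinate is read during an interval of length $2^i$ with probability at most $\max\{1/K,2^{i-n}\}$. Conditionally on $z$, therefore,
$$\mathbb E\|e_i\|^2\le4\beta\Omega\max\{1/K,2^{i-n}\}.$$
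Minkowski's inequality now gives
$$\big(\mathbb E\|\hat g-g_\nu\|^2\big)^{1/2}\le\Big(1+\frac n{\sqrt K}+\sum_{i<n}2^{(i-n)/2}\Big)\sqrt{4\beta\Omega}\le5\sqrt{4\beta\Omega}.$$
So for a random shift we take $\lambda=5$.

In both cases, (3) holds in conditional expectation with $\Pi^j=I$. Let $D$ and $D^+$ be the gaps before and after the sweep. The PL condition gives $\frac12\|g_\nu\|^2\ge\mu(D+\nu\eta-\Omega)$. Since $\alpha\mu\le1/2$, we obtain
$$\mathbb E D^+\le(1-\alpha\mu)\,\mathbb ED+\nu\eta. \tag{10}$$

Run three trackers that sweep in turn, in cycles of $3\nu$ rounds. From one cycle to the next, each satisfies (10) with $3\nu\eta$ in place of $\nu\eta$. The first tracker always uses shift $0$. It is deterministic, and its asymptotic gap is $O(\kappa\nu\eta n^2)$.

Let $H=\lceil200\kappa\log n\rceil$, and draw independent shifts $\varsigma_1,\dots,\varsigma_{2H}$ once. The other two trackers are reset to the first tracker's point every $2H$ cycles, with their resets $H$ cycles apart. After each reset, a tracker uses $\varsigma_1,\dots,\varsigma_{2H}$ in order. The reset point is deterministic, so each shift is independent of the point at which it is used.

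The solver's decision is the point of whichever of these two trackers was reset less recently. That tracker has made at least $H$ sweeps since its reset. By (10), the asymptotic expected gap is at most
$$\Big(1-\frac1{100\kappa}\Big)^HO(\kappa\nu\eta n^2)+O(\kappa\nu\eta)=O(\kappa\eta N).$$
The number of bits is $2H\log_2K=O(\kappa(\log\log N)^2)$.

**(b)** We may assume $2^h\le\log^2N$. A deterministic method with $\ell'=2^{h+1}\ell$ queries per round can simulate all $2^h$ seeds and also evaluate all their decisions. In the next round it plays the best of these decisions. Its asymptotic gap is at most $A\kappa\eta N+\eta$.

Put $N'=\lceil m/\ell'\rceil$. Then $N'\ge2^{-h-1}N\ge\sqrt N$ and $\ell'(N')^{1/3}\ge m^{1/3}\ge\log(m\kappa)$. So Theorem 6 applies with $\tau=\infty$, where every environment is a fixed sequence. It gives
$$A\kappa\eta N+\eta\ge c\,\kappa\eta\,2^{-h}N\log^2N,$$
which proves the claim. ∎
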